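\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Representing measurable grouping-consistent rankings with sequences of R\'enyi entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rankings of finite probability distributions, that is, total preorders that compare distributions on any numbers of outcomes. We call a ranking consistent if it ignores labels and impossible outcomes and satisfies an ordinal form of Shannon's grouping axiom. Without assuming continuity, monotonicity or a numerical representation, we show that three properties of a consistent ranking are equivalent: it is Borel; it attains maxima and minima on compact sets of distributions with full support; it is lexicographic with respect to a sequence of signed R\'enyi entropies. The sequence is unique. A repeated order in it stands for a derivative, and an infinite order for a leximax or leximin comparison. This determines all Borel consistent ways of maximizing uncertainty whose solutions are unique up to relabelling, whether or not the constraints are convex. None of them is given by a single real function, whereas any $n-1$ criteria of finite positive order give uniqueness on $n$ outcomes. Without any regularity, we also obtain ordinal characterizations of the R\'enyi and Shannon entropies, and we show that trumping is the intersection of the consistent linear extensions of the uncertainty preorder.
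\end{abstract}

\section{Introduction}

Maximal elements of a preorder $\preceq$ are usually found by maximizing a \emph{strict monotone}, a real function $u$ such that $x\preceq y$ implies $u(x)\le u(y)$ and $x\prec y$ implies $u(x)<u(y)$. Hack, Braun and Gottwald \cite{hack} introduced \emph{injective monotones}, the strict monotones that take equal values only at equivalent points, and showed that they have at most one maximizer, up to equivalence, in every constraint set. Their main example is the uncertainty preorder, or majorization. There, injective monotones extend to arbitrary constraints the uniqueness that the maximum entropy principle \cite{jaynes} has on convex sets. Since their construction is an infinite series of indicator functions, they asked for simpler representations. They also asked what justifies maximizing entropy rather than uncertainty itself.

Uniqueness is only one reason for using entropy. Another is consistency: information about what happens within an event can be processed without regard to what happens outside of it. This is the idea behind Shannon's grouping axiom \cite{shannon} and the subset independence axiom of Shore and Johnson \cite{shore}. The classical derivations from these axioms start from a numerical identity, or from a continuous functional. A continuous function on a simplex of dimension at least two always ties distributions that are not permutations of each other, and these derivations do not say how such ties may be broken.

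Here, we determine all measurable rankings of finite distributions that are consistent in this sense. Theorem~\ref{main} shows that each of them compares one R\'enyi entropy, breaks ties by a second one, and so on, where signs are arbitrary, a repeated order stands for a derivative, and the list may end with a leximax or leximin comparison. Measurability can be replaced by the existence of maxima and minima on compact sets of distributions with full support, but it cannot simply be dropped. We state the theorem in Section~\ref{sec:rankings} and prove it in Section~\ref{sec:orders}. In Section~\ref{sec:uncertainty}, we describe the consistent rankings that respect the uncertainty preorder, show that no injective monotone induces one, and single out Shannon entropy. In Section~\ref{sec:optimization}, we list the Borel consistent injective optimization principles and give explicit ones that use the least possible number of continuous criteria. Finally, in Section~\ref{sec:trumping}, we show that the comparisons on which all consistent injective principles agree are those given by trumping.

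We begin with an example that shows how uniqueness and consistency interact.

\section{Example: ties in the maximum entropy principle}\label{sec:example}

Let $\PP_n$ be the set of probability vectors with $n$ entries, $\PP_n^+$ the subset of those with full support, and $\PP\coloneqq\bigcup_n\PP_n$. The \emph{uncertainty preorder} on $\PP$ is given by
\begin{equation}\label{eq:U}
p\preceq_U q\iff \sum_i\min(p_i,c)\le\sum_i\min(q_i,c)\quad\forall c>0 .
\end{equation}
Equivalently, $p$ majorizes $q$ after padding with zeros \cite{marshall}. We have $p\sim_U q$ if and only if $p$ and $q$ have the same non-zero entries up to order. Shannon entropy $H$ is a strict monotone of $\preceq_U$, and so is the R\'enyi entropy $H_\alpha(p)\coloneqq\frac1{1-\alpha}\log\sum_{p_i>0}p_i^\alpha$ for $0<\alpha<\infty$, with $H_1\coloneqq H$ \cite{renyi}.

Consider the constraint set $B=\{p,q\}$, where
\[
p=(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0),\qquad q=(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18).
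\]
Both distributions have an entropy of two bits, so $H$ does not choose between them. An injective monotone $u$ does, say $u(p)<u(q)$. Now let the same choice arise within an event of probability $\frac12$, outside of which the conditional distribution is known to be $r_t=(t,1-t)$ with $0<t<\frac12$. Writing $\oplus$ for concatenation, the alternatives are
\begin{equation}\label{eq:pt}
p^t=\tfrac12p\oplus\tfrac12r_t,\qquad q^t=\tfrac12q\oplus\tfrac12r_t .
\end{equation}
Consistency requires $u(p^t)<u(q^t)$. If $u$ agrees with $H$ whenever $H$ has no tie, then also $u(q^s)<u(p^t)$ for $s<t$. As in Debreu's argument for the lexicographic plane \cite{debreu}, this gives uncountably many disjoint intervals in $\R$, which is impossible.

The tie can, however, be broken consistently by a second criterion. We may use $H_2$, which selects $p$, or $H_{1/2}$, which selects $q$. We may also use the variance of the surprisal, or compare the largest entries. We will see that all measurable solutions are of this kind, at every level of tie-breaking.

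\section{Consistent rankings}\label{sec:rankings}

A \emph{ranking} is a total preorder $\preceq$ on $\PP$. We write $\prec$ and $\sim$ for its strict and symmetric parts.

\begin{definition}[Consistent rankings]
A ranking is \emph{consistent} if $p\sim_Uq$ implies $p\sim q$ and, for all $p,q,r\in\PP$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:grouping}
p\preceq q\iff\lambda p\oplus(1-\lambda)r\ \preceq\ \lambda q\oplus(1-\lambda)r .
\end{equation}
It is \emph{injective} if $p\sim q$ implies $p\sim_Uq$, \emph{strictly monotone} if $p\prec_Uq$ implies $p\prec q$, and \emph{Borel} if its graph in $\PP_n\times\PP_n$ is a Borel set for every $n$.
\end{definition}

Axioms of inference are often imposed on a procedure rather than on a ranking. For procedures that accept every finite constraint set, this makes no difference. A \emph{selection rule} $\sigma$ assigns, for every $n$, a non-empty subset $\sigma(B)\subseteq B$ to every non-empty finite $B\subseteq\PP_n$.

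\begin{proposition}\label{selection}
A selection rule $\sigma$ picks the greatest elements of some consistent ranking if and only if
\begin{enumerate}[label=(\roman*)]
\item $q\in\sigma(B)$ whenever $q\in B$ is a permutation of some $p\in\sigma(B)$, and
\item $\sigma(\lambda B\oplus(1-\lambda)C)=\lambda\sigma(B)\oplus(1-\lambda)\sigma(C)$ for all $B$, $C$ and $\lambda\in(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Necessity follows by applying \eqref{eq:grouping} to each of the two blocks. Conversely, let $p,q\in B\cap C$ with $p\in\sigma(B)$ and $q\in\sigma(C)$. By (ii), $\frac12p\oplus\frac12q$ is selected from $\frac12B\oplus\frac12C$. By (i), so is $\frac12q\oplus\frac12p$, and hence $q\in\sigma(B)$. This is the weak axiom of revealed preference. It implies that $p\preceq q:\Leftrightarrow q\in\sigma(\{p,q\})$ is a total preorder on $\PP_n$ whose greatest elements in $B$ form $\sigma(B)$ \cite{arrow}. By (ii) with $\lambda=1$, appending zeros does not change comparisons, so these preorders combine into a ranking. It is consistent by (i), and by (ii) with $C=\{r\}$.
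\end{proof}

\begin{definition}[R\'enyi rankings]\label{def:renyi}
A \emph{R\'enyi sequence} is a finite (possibly empty) or infinite sequence of pairs $(\alpha_k,\eps_k)\in[-\infty,\infty]\times\{-1,1\}$, $k=0,1,\dots$, in which $\alpha_k=\pm\infty$ is allowed only in a last term. For finite $\alpha_k$, let
\begin{gather*}
m_k\coloneqq|\{j<k\mid\alpha_j=\alpha_k\}|,\qquad v_k(x)\coloneqq x^{\alpha_k}(\log x)^{m_k},\\
L_k(p,q)\coloneqq\sum_{q_i>0}v_k(q_i)-\sum_{p_i>0}v_k(p_i).
\end{gather*}
For $\alpha_k=\infty$ (respectively $-\infty$), take the largest (respectively smallest) positive number that has different multiplicities in $p$ and $q$, and let $L_k(p,q)$ be its multiplicity in $q$ minus its multiplicity in $p$. If there is no such number, let $L_k(p,q)=0$.

The \emph{R\'enyi ranking} of a sequence with $(\alpha_0,\eps_0)=(1,1)$ has $p\prec q$ if the first non-zero number $\eps_kL_k(p,q)$ is positive, and $p\sim q$ if all of them vanish.
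\end{definition}

The term $k=0$ only records normalization, and we call the later terms the \emph{criteria} of the ranking. Notice that $\sum_iv_k(p_i)$ is the $m_k$-th derivative of $z\mapsto\sum_ip_i^z$ at $\alpha_k$. Thus, up to sign, the first criterion with a given finite exponent $\alpha$ compares $H_\alpha$, and later ones compare the successive derivatives of $z\mapsto H_z$ at $\alpha$. For example, $\alpha_k=1$ for all $k$ gives Shannon entropy followed by the higher moments of the surprisal.

\begin{theorem}\label{main}
Every R\'enyi ranking is consistent. For a consistent ranking, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item It is Borel.
\item For every $n$, every non-empty compact subset of $\PP_n^+$ has a greatest and a least element.
\item It is a R\'enyi ranking.
\end{enumerate}
In this case, its R\'enyi sequence is unique, and the ranking is injective if and only if the sequence is infinite or ends with an infinite exponent.
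\end{theorem}

The difficulty is that each criterion acts only on the pairs tied by the earlier ones. These pairs typically form a null set, and nothing in the axioms says that a dominant real-valued criterion exists on it. In general, the conclusion fails without (i) or (ii), even for injective and strictly monotone rankings (Appendix~\ref{app:wild}).

\section{Relating rankings to invariant orders}\label{sec:orders}

Let $A$ be the ring of finite formal sums $f=\sum_{x>0}n_x[x]$ with $n_x\in\Z$ and product $[x][y]=[xy]$. It has no zero divisors, since the coefficients at the largest points of the supports multiply. We write
\[
\|f\|\coloneqq\sum_x|n_x|,\qquad\langle f,h\rangle\coloneqq\sum_xn_xh(x),
\]
and call $\sum_xn_xx$ the \emph{mass} of $f$. A \emph{list} $a\in(0,\infty)^N$ defines $\hat a\coloneqq\sum_i[a_i]$, and so does a distribution after its zeros are deleted. The number $L_k(a,b)$ depends only on $f=\hat b-\hat a$, and we denote it by $L_k(f)$. It is $\langle f,v_k\rangle$, or the coefficient of $f$ at the largest or smallest point of its support.

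\begin{definition}[Invariant orders]
An \emph{invariant order} is a total preorder $\le$ on $A$ such that $f\le f'$ implies $f+g\le f'+g$ and $[\lambda]f\le[\lambda]f'$ for all $g\in A$ and $\lambda>0$. It is \emph{Borel} if $\{(a,b)\mid\hat a\le\hat b\}$ is Borel in $(0,\infty)^N\times(0,\infty)^{N'}$ for all $N,N'$. It \emph{attains extrema} if every non-empty compact set of lists of a fixed length has a greatest and a least element.
\end{definition}

We write $f<f'$ if $f'\le f$ fails, and $|f|$ for the larger of $f$ and $-f$.

Every consistent ranking comes from an invariant order. To see this, compare non-empty lists of equal mass by normalizing them. By \eqref{eq:grouping}, appending a common list does not change a comparison. If $\hat b-\hat a=\hat b'-\hat a'$ has mass zero, then $b\oplus a'$ is a permutation of $b'\oplus a$, and so
\[
a\preceq b\iff a\oplus a'\preceq b\oplus a'\iff a'\oplus a\preceq b'\oplus a\iff a'\preceq b' .
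\]
We may therefore declare $f\ge0$ if $f$ has positive mass, or if $f=\hat b-\hat a$ has mass zero and $a\preceq b$. The set of these $f$ contains one of $g$ and $-g$ for every $g\in A$, and it is closed under multiplication by $[\lambda]$. It is closed under addition because $a\preceq b$ and $a'\preceq b'$ give $a\oplus a'\preceq b\oplus a'\preceq b\oplus b'$. It thus defines an invariant order, which we call the \emph{associated order}, and $p\preceq q$ is equivalent to $\hat p\le\hat q$. Theorem~\ref{main} will follow from its unnormalized version.

\begin{theorem}\label{ring}
For an invariant order, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item It is Borel.
\item It attains extrema.
\item There is a R\'enyi sequence such that $f>0$ if and only if some $\eps_kL_k(f)$ is non-zero and the first such number is positive.
\end{enumerate}
The sequence in (iii) is unique.
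\end{theorem}

We find the sequence one term at a time. Fix $k\ge0$ and finite exponents $\alpha_0,\dots,\alpha_{k-1}$. Let $V$ be the real span of $v_0,\dots,v_{k-1}$, and let
\[
v(f)\coloneqq(\langle f,v_j\rangle)_{j<k},\qquad J\coloneqq\{f\in A\mid v(f)=0\}.
\]
So $J$ consists of the differences that are tied by the first $k$ terms. It is an ideal, because
\begin{equation}\label{eq:triangular}
v_j(\lambda x)-\lambda^{\alpha_j}v_j(x)\in\operatorname{span}\{v_i\mid i<j\}.
\end{equation}
The map $v$ takes values in $\Lambda\coloneqq\prod_{j<k}\Lambda_j$, where $\Lambda_j=\Z$ if $v_j$ is the constant $1$, and $\Lambda_j=\R$ otherwise. We collect the non-constant $v_j$ into a function $w:(0,\infty)\to\R^d$.

For an interval $U$, we denote by $A_U$ and $J_U$ the elements of $A$ and $J$ supported in $U$, and by $A_{U,n}$ and $J_{U,n}$ those that also satisfy $\|f\|\le n$. The letter $K$ always stands for a compact interval in $(0,\infty)$ with non-empty interior. We say that an invariant order is \emph{locally bounded on $J$} if every set $J_{K,n}$ has an upper bound \emph{in $J$}, and \emph{trivial on $J$} if all elements of $J$ are equivalent.

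\begin{proposition}\label{bounded}
An invariant order that is Borel or attains extrema is locally bounded on $J$.
\end{proposition}

\begin{proposition}\label{step}
If an invariant order is locally bounded and not trivial on $J$, then there is a unique pair $(\alpha_k,\eps_k)\in[-\infty,\infty]\times\{-1,1\}$ such that
\begin{equation}\label{eq:step}
f\in J\text{ and }\eps_kL_k(f)>0\quad\Longrightarrow\quad f>0 .
\end{equation}
\end{proposition}

The proofs use three lemmas, which are proved in the appendix.

\begin{lemma}\label{generation}
For every $K$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $R>0$, there are $N\ge1$, $c\in\R^d$ and a continuous map $u:[-R,R]^d\to K^N$ with $\langle\hat u(y),w\rangle=c+y$.
\item Every bounded subset of $\Lambda$ is contained in $v(A_{K,n})$ for some $n$.
\item There is an $n$ such that every $f\in J_K$ is a sum of at most $(k+1)\|f\|$ elements of $J_{K,n}$.
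\end{enumerate}
Moreover, $J_{U\cup U'}=J_U+J_{U'}$ whenever the open intervals $U$ and $U'$ intersect.
\end{lemma}

Applying (ii) with one more exponent shows that, for every finite $\alpha_k$, the function $L_k$ is not identically zero on $J$. In particular, $J\ne\{0\}$.

\begin{lemma}\label{functional}
Let $\alpha_k\in\R$, and let $\varphi:J\to\R$ be additive and bounded on every $J_{K,n}$. If $\varphi([\lambda]f)=\lambda^{\alpha_k}\varphi(f)$ for all $\lambda>0$ and $f\in J$, then $\varphi$ is a real multiple of $L_k$ on $J$.
\end{lemma}

\begin{lemma}\label{fubini}
If $\sqsubseteq$ is a Borel total preorder on a non-empty compact metric space $W$ and $\mu$ is a finite Borel measure on $W$, then $\sup_{z}\mu\{z'\mid z'\sqsubseteq z\}=\mu(W)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{bounded}]
Fix $K$ and $n\ge1$. Any $f\in J_{K,n}$ is of the form $\hat b-\hat a$, for possibly empty lists $a\in K^r$ and $b\in K^{r'}$ with $r+r'\le n$. Here, $\langle\hat a,w\rangle=\langle\hat b,w\rangle$, and $r=r'$ if $1\in V$.

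Assume first that the order attains extrema. Take $u$, $N$ and $c$ from Lemma~\ref{generation}(i) with $R>n\max_K|w|_\infty$, and consider the compact sets
\[
F_r\coloneqq\{z\in K^{r+N}\mid\langle\hat z,w\rangle=c\}.
\]
Appending $u(-\langle\hat a,w\rangle)$ to $a$ and to $b$ gives elements of $F_r$ and $F_{r'}$. Hence $f\le\hat z'-\hat z$, where $z'$ is a greatest element of $F_{r'}$ and $z$ a least element of $F_r$. This bound lies in $J$ and depends only on $(r,r')$. The largest of these finitely many bounds is an upper bound of $J_{K,n}$.

Assume now that the order is Borel. The idea is to write a random dilation of $f$ as a sum of random elements of one fixed family, and to bound this family outside of a small set. Let $K'\coloneqq[1,2]\cdot K$ and $R\coloneqq1+n\max_{K'}|w|_\infty$, and take $u$ as in Lemma~\ref{generation}(i), defined on $[-2R,2R]^d$. If $1\in V$, use Lemma~\ref{generation}(ii) to choose $e\in A$ with $\langle e,1\rangle=1$ and $\langle e,w\rangle=0$. Otherwise, let $e=0$. For $(x,y)\in W\coloneqq K'\times[-R,R]^d$, define
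\[
G(x,y)\coloneqq[x]-e+\hat u(y)-\hat u(y+w(x))\ \in J .
\]
Comparing the elements $|G(x,y)|$ gives a Borel total preorder on $W$, since $u$ and $w$ are continuous. Let $\mu$ be the measure $x^{-1}dx\,dy$ on $W$. By Lemma~\ref{fubini}, there is $g\ge0$ in $J$ such that $|G|\le g$ outside of a set of measure less than $(\log2)/(4n)$. Let $\lambda\in[1,2]$ be random with density $1/(\lambda\log2)$. By Lemma~\ref{fubini} again, there is $g'\in J$ such that $[1/\lambda]g\le g'$ with probability greater than $\frac34$. Neither $g$ nor $g'$ depends on $f$.

Let $y$ be uniform on $[0,1]^d$ and independent of $\lambda$. We have the telescoping sum
\[
\sum_{i=1}^rG\Big(\lambda a_i,\ y+\sum_{l<i}w(\lambda a_l)\Big)=[\lambda]\hat a-re+\hat u(y)-\hat u\big(y+\langle[\lambda]\hat a,w\rangle\big).
\]
Subtract it from the same identity for $b$. Since $[\lambda]f\in J$ and $re=r'e$, the right-hand side becomes $[\lambda]f$. Each of the at most $n$ arguments of $G$ is a random point of $W$ with density at most $1/\log2$ with respect to $\mu$. Therefore, $[\lambda]f\le ng$ with probability greater than $\frac34$. For some $\lambda$ both events occur, and then $f\le n[1/\lambda]g\le ng'$.
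\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
For an open interval $U\subseteq(0,\infty)$, let
\[
C(U)\coloneqq\{f\in J\mid |f|\le g\text{ for some }g\in J_U\}.
\]
This is a subgroup of $J$ that contains, along with $f$, every $f'\in J$ with $|f'|\le|f|$. Any two such subgroups are nested. By Lemma~\ref{generation}, $C(U\cup U')$ is thus the larger of $C(U)$ and $C(U')$ whenever $U$ and $U'$ intersect. Moreover, $C(\lambda U)=[\lambda]C(U)$. For $U_i\coloneqq(2^i,2^{i+2})$, the sequence $(C(U_i))_{i\in\Z}$ is therefore monotone. If it increases, then $C(U_0)=C((0,4))$, and if it decreases, then $C(U_0)=C((1,\infty))$. Hence, one of the following three cases occurs.

\emph{Case 1: $C((0,4))\ne J$.} For $f\in J$, let $\nu(f)\coloneqq\inf\{b>0\mid f\in C((0,b))\}$. This number is finite, and $\nu(g)>0$ for some $g\in J$. We have
\[
\nu([\lambda]f)=\lambda\nu(f),\qquad\nu(f+f')\le\max\{\nu(f),\nu(f')\},
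\]
and $\nu(nf)=\nu(f)$ for integers $n\ne0$. If $\nu(f')<\nu(f)$, then $|f'|<|f|$, and $f+f'$ has the same sign and the same value of $\nu$ as $f$.

Set $\alpha_k=\infty$. Let $f\in J$ satisfy $\nu(f)>0$, and let $x$ be the largest point in the support of some $s\in A\setminus\{0\}$. In the expansion of $sf$, the term $L_k(s)[x]f$ has a strictly larger value of $\nu$ than all others. Thus,
\begin{equation}\label{eq:tropical}
\nu(sf)>0\qquad\text{and}\qquad\sgn(sf)=\sgn L_k(s)\cdot\sgn f .
\end{equation}
Now let $f\in J$ be any non-zero element. Applying \eqref{eq:tropical} to $g$, with $s=f$, gives $\nu(fg)>0$. Since $\nu(gf)\le(\max\supp g)\,\nu(f)$, it follows that $\nu(f)>0$. We can therefore compute the sign of $fg=gf$ from \eqref{eq:tropical} in two ways:
\[
\sgn L_k(f)\cdot\sgn g=\sgn L_k(g)\cdot\sgn f .
\]
This proves \eqref{eq:step} with $\eps_k=\sgn L_k(g)\cdot\sgn g$.

\emph{Case 2: $C((1,\infty))\ne J$.} The same argument applies to $\nu(f)\coloneqq\inf\{b>0\mid f\in C((1/b,\infty))\}$, which satisfies $\nu([\lambda]f)=\nu(f)/\lambda$. It gives \eqref{eq:step} with $\alpha_k=-\infty$.

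\emph{Case 3: $C(U_0)=J$.} Let $K=[1,4]$, take $n$ from Lemma~\ref{generation}(iii), and let $g\in J$ be an upper bound of $J_{K,n}$. Every element of $J_K$, and hence every element of $J$, is bounded in absolute value by a multiple of $g$. As the order is not trivial, $g>0$. As in H\"older's theorem,
\[
\varphi(f)\coloneqq\sup\{a/b\mid a\in\Z,\ b\in\Z_{>0},\ ag\le bf\}
\]
is then an additive monotone on $J$ with $\varphi(g)=1$, and every additive monotone $\psi:J\to\R$ equals $\psi(g)\varphi$. By local boundedness, $\varphi$ is bounded on all sets $J_{K',n'}$.

Since $f\mapsto\varphi([\lambda]f)$ is an additive monotone, we have $\varphi([\lambda]f)=\rho(\lambda)\varphi(f)$ with $\rho(\lambda)=\varphi([\lambda]g)\ge0$. The function $\rho$ is multiplicative with $\rho(1)=1$, and it is bounded on $[1,2]$. Hence, $\rho(\lambda)=\lambda^{\alpha_k}$ for some $\alpha_k\in\R$. By Lemma~\ref{functional}, $\varphi$ is a non-zero multiple of $L_k$. As $\varphi(f)>0$ implies $f>0$, we obtain \eqref{eq:step}.

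\emph{Uniqueness.} Suppose that $(\alpha,\eps)$ and $(\alpha',\eps')$ satisfy \eqref{eq:step}, and denote the corresponding functions by $L$ and $L'$. Every $f>0$ in $J$ has $\eps L(f)\ge0$, with strict inequality if $\alpha$ is infinite, and the same holds for $L'$. Hence, some $f\in J$ has both $\eps L(f)>0$ and $\eps'L'(f)>0$: if both exponents are finite, add an element with the first property to one with the second. By \eqref{eq:triangular} and \eqref{eq:step},
\[
\sup\{a/b\mid a\in\Z_{\ge0},\ b\in\Z_{>0},\ af<b[2]f\}
\]
equals both $2^\alpha$ and $2^{\alpha'}$, where $2^{-\infty}=0$ and $2^\infty=\infty$. So $\alpha=\alpha'$, and then $\eps=\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ring}]
By \eqref{eq:triangular}, every R\'enyi sequence defines an invariant order as in (iii), and this order is Borel. On lists of length $N$, it is lexicographic with respect to a sequence of continuous functions, an infinite exponent contributing the $N$ order statistics with a suitable sign. Maximizing these functions successively on a compact set gives nested non-empty compact sets, whose intersection consists of greatest elements. Least elements are found in the same way. Thus, (iii) implies (i) and (ii).

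Assume (i) or (ii). Suppose that we have found $k\ge0$ terms with finite exponents such that $f>0$ whenever the first non-zero number $\eps_jL_j(f)$, $j<k$, is positive. If the order is trivial on $J$, we are done. Otherwise, Propositions~\ref{bounded} and~\ref{step} provide a next term. If its exponent is infinite, then it decides the sign of every non-zero element of $J$, and we are done again. If it is finite, we continue with $k+1$ terms.

If the process never stops, let $f=\sum_xn_x[x]\ne0$. The analytic function $F(z)=\sum_xn_xx^z$ does not vanish for real $z$ of large modulus, so it has finitely many real zeros, counted with multiplicity. Since $L_k(f)=F^{(m_k)}(\alpha_k)$, some $L_k(f)$ is non-zero. So the sequence decides the sign of $f$, which proves (iii).

Finally, any sequence as in (iii) stops after $k$ terms with finite exponents if and only if the order is trivial on $J$, and otherwise its next term satisfies \eqref{eq:step}. Uniqueness follows by induction from Proposition~\ref{step}.
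\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A R\'enyi ranking is the restriction of an order as in Theorem~\ref{ring}(iii), so it is consistent and satisfies (i) and (ii). Conversely, (i) implies that the associated order is Borel. Likewise, (ii) implies that it attains extrema, since the lists of largest or smallest mass in a compact set normalize to a compact subset of $\PP_N^+$. Elements of positive mass are positive in the associated order, so its sequence starts with $(1,1)$. This gives (iii) and uniqueness. We saw that an infinite sequence, or one that ends with an infinite exponent, decides the sign of every $f\ne0$. Any other sequence ties all elements of an ideal $J\ne\{0\}$.
\end{proof}

Notice that multiplication by $\hat r$ preserves signs for every $r\in\PP$. Hence, every consistent ranking also satisfies $p\preceq q\iff p\otimes r\preceq q\otimes r$, which we did not have to assume.

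\section{Relating rankings to the uncertainty preorder}\label{sec:uncertainty}

For $\alpha\in\R$, define the strictly concave function
\[
h_\alpha(x)\coloneqq
\begin{cases}
x^\alpha&0<\alpha<1,\\
-x^\alpha&\alpha<0\text{ or }\alpha>1,\\
-x\log x&\alpha=1,\\
\log x&\alpha=0,
\end{cases}
\qquad\text{and let}\qquad E_\alpha(p)\coloneqq\sum_{p_i>0}h_\alpha(p_i).
\]
The \emph{entropic criterion} of order $\alpha$ prefers larger values of $E_\alpha$ if $\alpha$ is finite, and it is the criterion $(\alpha,-1)$ if $\alpha=\pm\infty$. We call the following R\'enyi rankings \emph{entropy rankings}:
\begin{itemize}
\item For $\alpha\in(0,\infty]$, the ranking $\preceq_\alpha$ uses only the entropic criterion of order $\alpha$. For finite $\alpha$, it is represented by $H_\alpha$.
\item For $\alpha\in[-\infty,\infty]$, the ranking $\preceq_{0,\alpha}$ first prefers larger supports, which is the criterion $(0,1)$, and then uses the entropic criterion of order $\alpha$.
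\end{itemize}
A ranking \emph{refines} another one if it retains all of its strict comparisons. No regularity is assumed in this section, since the uncertainty preorder itself supplies the bounds needed for the leading criteria.

\begin{proposition}\label{monotone}
A consistent ranking is strictly monotone if and only if it refines an entropy ranking. A R\'enyi ranking is strictly monotone if and only if its sequence begins with that of an entropy ranking.
\end{proposition}

\begin{proof}
Let $p\prec_Uq$. Then $|\supp p|\le|\supp q|$, and the largest number with different multiplicities occurs more often in $p$. If the supports have equal size, the same is true of the smallest positive such number. By strict concavity, $E_\alpha(p)<E_\alpha(q)$ for $\alpha>0$, and for all real $\alpha$ if the supports have equal size \cite[3.C.1.a]{marshall}. So entropy rankings and their refinements are strictly monotone.

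Conversely, consider the order associated with a strictly monotone consistent ranking. For $f\in A$, let $T_f(c)\coloneqq\langle f,\min(\cdot,c)\rangle$, and define
\begin{equation}\label{eq:M}
M\coloneqq\{f\in A\mid f\text{ has mass zero and }T_f\ge0\}.
\end{equation}
By \eqref{eq:U}, all non-zero elements of $M$ are positive. Among them are $g_1\coloneqq2[1]-[2]$ and $g_2\coloneqq2[2]-[1]-[3]$.

Let $J$ be the ideal given by $\alpha_0=1$, and let $K=[s,t]$. For $f\in J_{K,n}$, we have $T_f(c)\le nc$, and $T_f(c)=0$ if $c\ge t$. The element $g=2[t]-[2t]\in M$ has $T_g(c)=c$ for $c\le t$, so $ng-f\in M$. The order is thus locally bounded on $J$, and Proposition~\ref{step} gives $(\alpha_1,\eps_1)$ with $\eps_1L_1(g_i)\ge0$ for $i=1,2$. For $\alpha_1\in[-\infty,0)$, we would have $L_1(g_1)>0>L_1(g_2)$, which is impossible. For $\alpha_1\in(0,\infty]$, the sign of $L_1(g_2)$ forces the criterion to be the entropic one, and the ranking refines $\preceq_{\alpha_1}$.

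If $\alpha_1=0$, then $L_1(g_1)=1$, so $\eps_1=1$. Let now $J$ be the ideal given by the exponents $1$ and $0$. For $f\in J_{K,n}$, the function $T_f$ is at most $nt$ and vanishes outside of $K$. Choose $0<s'<s$ and $t'>t$, and let $g=2[\frac{s'+t'}2]-[s']-[t']\in J\cap M$. Then $T_g$ is continuous and positive on $K$, so a multiple of $g$ bounds $J_{K,n}$. Proposition~\ref{step} gives a second criterion, which is entropic because $g_2\in J$ is positive. The ranking thus refines $\preceq_{0,\alpha_2}$.

For a R\'enyi ranking, the terms just found are the first terms of its sequence, by the uniqueness in Proposition~\ref{step}.
\end{proof}

We can now turn the observation of Section~\ref{sec:example} into an ordinal characterization of the R\'enyi entropies.

\begin{proposition}\label{real}
Let $u:\PP\to\R$ be any strict monotone of $\preceq_U$ whose induced ranking satisfies \eqref{eq:grouping}. Then either $u$ is a strictly increasing function of $H_\alpha$ for some $\alpha\in(0,\infty)$, or it represents $\preceq_{0,\alpha}$ for some $\alpha\in\R$. In particular, $u$ is not an injective monotone.
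\end{proposition}

\begin{proof}
By Proposition~\ref{monotone}, the ranking induced by $u$ refines an entropy ranking $\preceq'$, equal to $\preceq_\alpha$ or $\preceq_{0,\alpha}$. Suppose that $p\sim'q$ and $u(p)<u(q)$, and define $p^t$ and $q^t$ by \eqref{eq:pt}. Then $u(p^t)<u(q^t)$, and $q^s\prec'q^t\sim'p^t$ for $0<s<t<\frac12$. The intervals $(u(p^t),u(q^t))$ are thus non-empty and pairwise disjoint, which is impossible. So $u$ represents $\preceq'$.

Suppose that $\alpha$ is infinite. Consider the pair $(t,\frac{1-t}2,\frac{1-t}2)$ and $(t,\frac{1-t}3,\frac{2(1-t)}3)$, with $t\in(\frac12,1)$ if $\alpha=\infty$ and $t\in(0,\frac14)$ if $\alpha=-\infty$. Its two members are strictly ranked, and comparisons between different pairs are decided by $t$. This again gives uncountably many disjoint intervals. So $\alpha$ is finite, and $\preceq'$ is not injective by Theorem~\ref{main}.
\end{proof}

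Shannon entropy is singled out by requiring that correlations are never preferred.

\begin{proposition}\label{shannon}
A strictly monotone consistent ranking places no joint distribution strictly above the product of its marginals if and only if it refines $\preceq_1$ or $\preceq_{0,1}$. If, in addition, every non-empty compact subset of $\PP_3$ has a greatest element, then $H(p)<H(q)$ implies $p\prec q$.
\end{proposition}

\begin{proof}
The product of the marginals has at least the support of the joint distribution, and it has strictly larger Shannon entropy unless the two coincide. This proves sufficiency.

Conversely, let the ranking refine $\preceq_\alpha$ or $\preceq_{0,\alpha}$ with $\alpha\ne1$. Put $a=\frac23$, $b=\frac13$ and $\pi_t=(a^2+t,ab-t,ab-t,b^2+t)$ for small $|t|$. The product of the marginals of $\pi_t$ is $\pi_0$. For finite $\alpha$, the derivative of $E_\alpha(\pi_t)$ at $t=0$ is a non-zero multiple of $(a^{\alpha-1}-b^{\alpha-1})^2\ne0$, so $\pi_0\prec\pi_t$ for some $t$. The same conclusion holds with $t<0$ if $\alpha=\infty$, and with $t>0$ if $\alpha=-\infty$.

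For the last statement, take a sequence in $\PP_3^+$ that converges to $(\frac12,\frac12,0)$ and whose entropies stay below $\log2$. Together with its limit, it forms a compact set that has no greatest element under any refinement of $\preceq_{0,1}$.
\end{proof}

\section{Relating rankings to optimization}\label{sec:optimization}

Extending \cite[Definition 2]{hack} from functions to rankings, we call a ranking an \emph{injective optimization principle} for $\preceq_U$ if, in every $B\subseteq\PP$ that has greatest elements, these form a single $\sim_U$-class of $B$ and are maximal for $\preceq_U$ in $B$. Two-point sets show that a consistent ranking has this property if and only if it is injective and strictly monotone. Theorem~\ref{main} and Propositions~\ref{monotone} and~\ref{real} therefore give the following classification.

\begin{corollary}\label{principles}
The Borel consistent injective optimization principles for $\preceq_U$ are exactly the R\'enyi rankings whose sequence begins with that of an entropy ranking and either is infinite or ends with an infinite exponent. None of them is represented by a real function.
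\end{corollary}

On a fixed number of outcomes, and for positive exponents, only a few terms of the sequence are needed.

\begin{proposition}\label{finite}
Let $n\ge2$, and consider a R\'enyi ranking with $\alpha_1,\dots,\alpha_{n-1}\in(0,\infty)$. On every non-empty compact $B\subseteq\PP_n$, successive maximization of the continuous functions
\[
S_k(p)\coloneqq\eps_k\sum_{p_i>0}v_k(p_i),\qquad k=1,\dots,n-1,
\]
leaves exactly one $\sim_U$-class of $B$. This class is maximal for $\preceq_U$ in $B$ if the first criterion is entropic. No list of fewer than $n-1$ continuous functions leaves a single class in every such $B$.
\end{proposition}

\begin{proof}
The functions $S_k$ are continuous on $\PP_n$ because $v_k(x)\to0$ as $x\to0$, so some points remain. Suppose that $p\not\sim_Uq$ both remain, and arrange them decreasingly. Then $F(z)=\sum_iq_i^z-\sum_ip_i^z$ has the $n$ positive zeros $\alpha_0,\dots,\alpha_{n-1}$, counted with multiplicity. For $z>0$,
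\[
\frac{F(z)}z=\int_0^1D(x)\,x^{z-1}dx,\qquad D(x)\coloneqq|\{i\mid q_i>x\}|-|\{i\mid p_i>x\}| .
\]
The step function $D$ is not zero. It is positive exactly on the union of the intervals $[p_i,q_i)$ and negative exactly on the union of the intervals $[q_i,p_i)$. At most $n$ of these intervals are non-empty, so $D$ changes sign at most $n-1$ times. By Laguerre's rule of signs \cite[Part V, Chapter 1]{polya}, such an integral has at most as many zeros in $z>0$, counted with multiplicity, as $D$ has sign changes. This is a contradiction. Maximality follows from Proposition~\ref{monotone}.

If $m$ continuous functions leave a single class in every two-point set, then together they map the $(n-1)$-dimensional region $p_1>\dots>p_n>0$ injectively into $\R^m$. By invariance of domain, $m\ge n-1$.
\end{proof}

For example, one may maximize Shannon entropy and then minimize $\sum_ip_i^2,\dots,\sum_ip_i^{n-1}$ in turn. This rule is consistent, it agrees with the maximum entropy principle on compact convex sets, and on every non-empty compact set it has a solution that is unique up to relabelling. In the example of Section~\ref{sec:example}, it selects $p$.

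\section{Relating rankings to trumping}\label{sec:trumping}

Every partial order is the intersection of its linear extensions. If only consistent extensions of $\preceq_U$ are admitted, then the intersection is a larger relation. We write $p\preceq_Tq$ if $p\otimes r\preceq_Uq\otimes r$ for some $r\in\PP$. This is \emph{trumping}, or catalytic majorization, oriented like $\preceq_U$.

\begin{proposition}\label{trumping}
For $p,q\in\PP$ with $p\not\sim_Uq$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $p\preceq_Tq$.
\item $p\prec q$ for every consistent injective optimization principle.
\item $p\prec q$ for every Borel consistent injective optimization principle.
\item $|\supp p|\le|\supp q|$, and $E_\alpha(p)<E_\alpha(q)$ holds for all $\alpha>0$ and, if the supports have equal size, for all $\alpha\le0$ as well.
\end{enumerate}
\end{proposition}

The equivalence of (i) and (iv) is the theorem of Klimesh \cite{klimesh} and Turgut \cite{turgut}. We do not use it, so the argument below also gives a short proof of their result.

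\begin{proof}
Let $f=\hat q-\hat p\ne0$. If (i) holds, then $\hat rf$ is a non-zero element of the set $M$ in \eqref{eq:M} for some $r\in\PP$. Since multiplication by $\hat r$ preserves signs, (ii) follows. Clearly, (ii) implies (iii).

If (iv) fails, then $q\preceq'p$ for some entropy ranking $\preceq'$ with finite exponents. Append the term $(\infty,\eps)$ to its sequence, with the sign that prefers $p$ to $q$. By Corollary~\ref{principles}, the resulting ranking violates (iii).

If (iv) holds, then every entropy ranking strictly prefers $q$. For finite exponents this is immediate. For infinite ones it follows by letting $\alpha\to\pm\infty$, since $\langle f,x^\alpha\rangle$ eventually has the sign of the coefficient of $f$ at the largest, respectively smallest, point of its support. So (ii) holds by Proposition~\ref{monotone}.

It remains to show that (ii) fails if (i) fails. Let $A^+$ be the set of elements of $A$ with non-negative coefficients. Call a set $C$ of elements of mass zero a \emph{cone} if $C+C\subseteq C$, $A^+C\subseteq C$ and $C\cap-C=\{0\}$. The set $M$ is a cone, since $T_g$ has a kink at every point of the support of $g$. If $C$ is a cone and $g$ has mass zero, then
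\begin{equation}\label{eq:extend}
C+A^+g\text{ is a cone, unless }sg\in-C\text{ for some }s\in A^+\setminus\{0\}.
\end{equation}
Indeed, $(c+sg)+(c'+s'g)=0$ gives $(s+s')g\in-C$, and if $s=s'=0$, it gives $c=c'=0$.

As (i) fails, $sf\notin M$ for all $s\in A^+\setminus\{0\}$, so $M+A^+(-f)$ is a cone. By Zorn's lemma, it lies in a maximal cone $C$. Suppose that $g$ has mass zero and that neither $g$ nor $-g$ belongs to $C$. By \eqref{eq:extend}, there are $s,s'\in A^+\setminus\{0\}$ with $sg\in-C$ and $s'g\in C$. Then $ss'g\in C\cap-C$, so $g=0$, a contradiction. Thus, $p'\preceq q':\Leftrightarrow\hat q'-\hat p'\in C$ defines a ranking. It is consistent, injective and strictly monotone, and it has $q\prec p$.
\end{proof}

This also explains why the inequalities in (iv) are strict: a tie at a single order can be broken consistently in either direction.

\section{Discussion}

We have shown that an ordinal grouping axiom, together with measurability or the attainment of extrema, determines a ranking of finite distributions up to a sequence of exponents and signs. This bears on the two questions from \cite{hack} that we recalled in the introduction. Regarding simple representations, no injective monotone on $\PP$ is consistent, but $n-1$ explicit entropies provide the same uniqueness on $n$ outcomes. Regarding the choice between entropy and uncertainty, every consistent ranking that respects strict increases of uncertainty refines an entropy ranking, and under the conditions of Proposition~\ref{shannon} it maximizes Shannon entropy first. For Borel rankings, Theorem~\ref{main} describes all the freedom that is left.

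\paragraph{Characterizations of entropy.}
Faddeev \cite{faddeev} derived Shannon entropy from the numerical grouping identity and continuity, and Lee \cite{lee} weakened continuity to measurability. The passage from measurability to local boundedness in Proposition~\ref{bounded} is an ordinal counterpart of a classical step in that theory. The pairing of Shannon entropy with the size of the support in Proposition~\ref{shannon} parallels the numerical theorem of Acz\'el, Forte and Ng \cite{aczel}; see also \cite{mueller}. Axioms of inference lead to Shannon entropy or to a single power functional in \cite{shore,csiszar,uffink,jizba}, for convex constraints and under continuity or smoothness assumptions. Some of these works allow general priors, which we do not treat.

\paragraph{Lexicographic representations.}
Dropping continuity from expected utility theory produces lexicographic utilities \cite{hausner}. There, a mixture structure is given, whereas \eqref{eq:grouping} involves only concatenation. In welfare economics, continuous, separable and scale-invariant orderings are represented by power sums \cite{roberts}. Deschamps and Gevers \cite{deschamps} dropped continuity and, under affine invariance and the Pareto principle, obtained leximin, leximax and refinements of utilitarianism. Theorem~\ref{ring} can be read as the classification, including all tie-breaking, of the Borel orderings of positive income lists of variable length that are anonymous and are unchanged by rescaling and by appending a common list. We are not aware of an earlier classification of this kind. The use of Laguerre's rule for systems of power sums in Proposition~\ref{finite} is classical \cite{steinig}, and Lemma~\ref{functional} ends with a standard argument on exponential polynomials \cite{szekelyhidi}.

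\paragraph{Ordered semirings.}
R\'enyi quantities also govern large-sample and catalytic comparisons of statistical experiments \cite{mu,farooq}. Fritz \cite{fritz} explains this by extending preorders on semirings to total ones, from which he extracts real homomorphisms, tropical homomorphisms and derivations. These correspond to the leading criteria in Proposition~\ref{monotone}. The maximal cone argument in Proposition~\ref{trumping} is the usual one from real algebra, on which that approach is also based. What Theorem~\ref{main} adds is the determination of the whole order, below its leading criterion and without monotonicity.

\paragraph{Open questions.}
We do not know whether the existence of greatest elements alone suffices in Theorem~\ref{main}(ii). Our proofs use distributions with arbitrarily many outcomes, and they do not describe the rankings that satisfy the grouping axiom only within one fixed simplex. It would also be of interest to have analogues for distributions with infinite support, and for rankings relative to one or several reference distributions.

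\appendix
\section{Appendix}

\subsection{Consistent rankings that are not Borel}\label{app:wild}

Let $\lhd$ be a linear order on $(0,\infty)$ that is invariant under multiplication. There are $2^{\mathfrak c}$ such orders, where $\mathfrak c=|\R|$: order the logarithms lexicographically along a Hamel basis, with an arbitrary sign for each basis element. Rank distributions by Shannon entropy, and break ties by the sign of the coefficient of $\hat q-\hat p$ at the $\lhd$-largest point of its support. This ranking is consistent, injective and strictly monotone.

Let $J\ne\{0\}$ be the ideal given by $\alpha_0=\alpha_1=1$. If $f\in J$ is positive in the associated order, then $f<[\lambda]f$ holds if and only if $1\lhd\lambda$. Different orders $\lhd$ therefore give different rankings. Since there are only $\mathfrak c$ R\'enyi sequences, some of these rankings are not R\'enyi rankings.

\subsection{Proofs}

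\subsubsection{Proof of Lemma~\ref{generation}}

$(i)$ If $d=0$, any fixed list will do. Otherwise, recall that the functions $x^\alpha(\log x)^m$ with distinct pairs $(\alpha,m)$ are linearly independent on every interval. So $1,w_1,\dots,w_d$ are independent, and hence so are the derivatives $w_1',\dots,w_d'$. There are thus interior points $x_1,\dots,x_d$ of $K$ with $\det(w_j'(x_i))\ne0$. By the inverse function theorem, there are $\delta>0$, $c_0\in\R^d$ and a continuous map $s:[-\delta,\delta]^d\to K^d$ with $\sum_iw(s_i(y))=c_0+y$. Choose an integer $l\ge R/\delta$, and let $u(y)$ consist of $l$ copies of $s(y/l)$.

$(ii)$ The elements $\hat u(y)-\hat u(0)$ have bounded norm, and they pair to $y$ with $w$ and to $0$ with the constant $1$. This suffices if $1\notin V$. If $1\in V$, first match the integer coordinate with a multiple of $[x]$ for a fixed $x\in K$, and then correct the other coordinates in this way.

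$(iii)$ Let $R$ bound all $|v_j|$ on $K$. For $j<k$ and $y\in\Lambda_j\cap[-R,R]$, use $(ii)$ to choose $e_j(y)\in A_K$, with uniformly bounded norm, such that $v(e_j(y))$ is $y$ times the $j$-th unit vector. Write $f\in J_K$ as $\sum_{i=1}^Nf_i$ with $N=\|f\|$ and $f_i=\pm[x_i]$, and put $y_{ij}\coloneqq\langle f_i,v_j\rangle$. Then
\[
f=\sum_i\Big(f_i-\sum_je_j(y_{ij})\Big)+\sum_j\sum_ie_j(y_{ij}),
\]
and the $N$ terms in parentheses are elements of $J_K$ with bounded norm. For fixed $j$, the numbers $y_{ij}\in[-R,R]$ add up to zero. We can reorder them so that all partial sums $s_0=0,s_1,\dots,s_N=0$ lie in $[-R,R]$, by always following a non-zero partial sum with a term of the opposite sign. Then
\[
\sum_ie_j(y_{ij})=\sum_i\big(e_j(y_{ij})+e_j(s_{i-1})-e_j(s_i)\big)
\]
is again a sum of $N$ elements of $J_K$ with bounded norm. None of these bounds depends on $f$.

For the last statement, write $f\in J_{U\cup U'}$ as $f_1+f_2$ with $f_1\in A_U$ and $f_2\in A_{U'}$. By $(ii)$, there is $e\in A_{U\cap U'}$ with $v(e)=v(f_1)$. Then $f=(f_1-e)+(f_2+e)\in J_U+J_{U'}$. \qed

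\subsubsection{Proof of Lemma~\ref{functional}}

Write $\alpha=\alpha_k$ and $m=m_k$. We first note the following fact.
\begin{itemize}
\item[$(*)$] If $h$ is bounded on $K$ and $\langle f,h\rangle=0$ for all $f\in J_K$, then $h$ agrees on $K$ with an element of $V$.
\end{itemize}
Indeed, by Lemma~\ref{generation}(ii), we have $\langle f,h\rangle=\ell(v(f))$ on $A_K$ for an additive map $\ell:\Lambda\to\R$ that is bounded on bounded sets. Such a map is linear, and $h(x)=\ell(v([x]))$.

By Lemma~\ref{generation}(iii), for each $K$ there is a constant $b_K$ with $|\varphi(f)|\le b_K\|f\|$ on $J_K$. Extend $\varphi$ to the rational span of $J_K$. The Hahn--Banach theorem, whose proof applies to real-valued $\Q$-linear maps, extends it further to the rational span of $A_K$ with the same bound. This gives a bounded function $h_K$ on $K$ with $\varphi=\langle\cdot,h_K\rangle$ on $J_K$. Take intervals $K_1\subseteq K_2\subseteq\cdots$ whose interiors cover $(0,\infty)$. By $(*)$, we can successively add elements of $V$ so that $h_{K_{i+1}}$ extends $h_{K_i}$. We obtain a locally bounded function $h$ on $(0,\infty)$ with $\varphi=\langle\cdot,h\rangle$ on $J$.

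For each $\lambda>0$, the function $h(\lambda x)-\lambda^\alpha h(x)$ pairs to zero with $J$. It belongs to $V$ by $(*)$, since elements of $V$ are determined by their values on an interval. Let
\[
\psi(t)\coloneqq e^{-\alpha t}h(e^t),\qquad\Delta_s\psi(t)\coloneqq\psi(t+s)-\psi(t).
\]
Then $\Delta_s\psi\in W_0\oplus W_1$ for all $s\in\R$. Here, $W_0$ is the space of polynomials of degree less than $m$, and $W_1$ is spanned by the functions $t^{m_j}e^{(\alpha_j-\alpha)t}$ with $j<k$ and $\alpha_j\ne\alpha$. Both spaces are translation invariant. The operator $\Delta_1$ is invertible on $W_1$, where its eigenvalues are $e^{\alpha_j-\alpha}-1\ne0$. After subtracting an element of $V$ from $h$, we may thus assume that $\Delta_1\psi\in W_0$. Then $\Delta_1\Delta_s\psi=\Delta_s\Delta_1\psi\in W_0$, which forces $\Delta_s\psi\in W_0$ for all $s$.

A locally bounded function with this property is a polynomial of degree at most $m$, by induction on $m$. For $m=0$, it is constant. For $m\ge1$, the coefficient $a(s)$ of $t^{m-1}$ in $\Delta_s\psi$ is additive in $s$, because $\Delta_{s+s'}\psi(t)=\Delta_s\psi(t+s')+\Delta_{s'}\psi(t)$. It is locally bounded, being a fixed linear combination of $\Delta_s\psi(0),\dots,\Delta_s\psi(m-1)$. So $a(s)=a(1)s$, and the induction hypothesis applies to $\psi(t)-a(1)t^m/m$.

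Hence, $h$ is a linear combination of the functions $x^\alpha(\log x)^i$ with $i\le m$. Those with $i<m$ lie in $V$ and pair to zero with $J$, and the remaining one is $v_k$. \qed

\subsubsection{Proof of Lemma~\ref{fubini}}

Let $D_z\coloneqq\{z'\mid z'\sqsubseteq z\}$ and $s\coloneqq\sup_z\mu(D_z)$. The sets $D_z$ are nested, so some countable union $D$ of them has measure $s$. Let $T\coloneqq W\setminus D$. For $z\in T$, we have $D\subseteq D_z$, and hence $\mu(D_z\cap T)=0$. By Fubini's theorem, the relation $\sqsubseteq$ and its converse are both null in $T\times T$. Since together they cover $T\times T$, we get $\mu(T)=0$. \qed

\end{document}
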